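# The exact lower-limit exponent of a Liu–Storey projection method for Lipschitz monotone equations in odd dimensions n ≥ 11

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahdi and Shiker proved that their Liu–Storey projection method satisfies $\liminf|F(x_k)|=0$ when $F:\mathbb R^n\to\mathbb R^n$ is monotone, Lipschitz continuous and has a zero. The known rates for methods of this kind have exponent $1/2$. For the same method and the same assumptions, we prove that $\liminf k^\gamma|F(x_k)|=0$ for all $\gamma$ below an explicit number greater than $1/2$. This number is the exact threshold in every odd dimension $n=2m+1\ge11$, where it equals $m\rho/(2m-2)$ with $\rho>1$ and $\rho^m+m\rho=2m-2$. For all large $n$, the threshold is $\frac12+\frac{1+\ln(n/2)}n+O(n^{-2}\ln^2n)$.

**Keywords:** Projection Algorithm, Monotone Equations, Conjugate Gradient Method, Convergence Rate.

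## 1. Introduction

We consider the system
$$F(x)=0,\qquad x\in\mathbb R^n,\tag{1.1}$$
where $F$ is monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. We write $|\cdot|$ for the Euclidean norm and $F_k=F(x_k)$.

The technique of Solodov and Svaiter [1] searches along a direction $d_k$ for a point $z_k$. It then projects $x_k$ onto the hyperplane through $z_k$ with normal $F(z_k)$. Hu and Wei [2] combined it with a modified Liu–Storey formula [3]. Mahdi and Shiker [4] take $d_0=-F_0$ and
$$d_k=-\lambda F_k+\frac{\langle F_k,y_k\rangle d_{k-1}-\langle F_k,d_{k-1}\rangle y_k}{\max\{\theta|d_{k-1}||y_k|,\ |\langle d_{k-1},y_k\rangle|,\ -\langle d_{k-1},F_{k-1}\rangle\}},\tag{1.2}$$
where $y_k=F_k-F_{k-1}+r(z_{k-1}-x_{k-1})$ and $\lambda,\theta,r>0$. (We have corrected misprints so that the formula agrees with their Lemma 3.1.) The fraction is orthogonal to $F_k$ and has norm at most $2|F_k|/\theta$. Hence
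$$\langle F_k,d_k\rangle\le-\theta_1|F_k|^2,\qquad |d_k|\le\theta_2|F_k|\tag{1.3}$$
for constants $\theta_1,\theta_2>0$. We use nothing else about $d_k$.

The main theorem of [4] is $\liminf|F_k|=0$ for solvable Lipschitz monotone systems. Convergence without Lipschitz continuity is known for related methods; see, for example, [5]. In the Lipschitz case, the best residual is $O(k^{-1/2})$ for hybrid proximal extragradient methods [6] and for the projection method with $d_k=-F_k$ [7]. Last-iterate rates $o(k^{-1/2})$ are known for extragradient methods [8]. Problems chosen for a prescribed number of iterations show that the exponent $1/2$ cannot be raised in a bound valid for all problems and all $k$ [9]. Anchored methods reach $O(1/k)$ [10], but they use a different iteration. To our knowledge, no exponent above $1/2$ has been published for the projection method under the assumptions of [4], even along a subsequence.

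We ask how slowly the method can run, at all large $k$, on one fixed system. For $m\ge3$, let $\rho_m\ge1$ solve $\rho^m+m\rho=2m-2$, and put
$$\gamma_m=\min_{\rho\ge1}\frac{2+\rho^m}{2+2\rho^{m-1}}=\frac{m\rho_m}{2m-2}\in\Big(\frac12,\frac34\Big].\tag{1.4}$$
The second equality holds because the derivative of the quotient has the sign of $\rho^m+m\rho-2m+2$.

Section 2 states the algorithm. Section 3 proves, under the assumptions of [4], that $\liminf k^\gamma|F_k|=0$ for $\gamma<\gamma_m$, where $m=\max\{3,\lfloor n/2\rfloor\}$. Section 4 shows that $\gamma_m$ cannot be increased when $n=2m+1\ge11$.

## 2. Projection Based Method

### 2.1. Algorithm (MOH2 of [4], with tolerance zero)

1. Choose $x_0\in\mathbb R^n$, $\bar\alpha,\sigma>0$ and $q\in(0,1)$. Set $k=0$.
2. If $F_k=0$, stop. Otherwise compute $d_k$ by (1.2), or by any rule satisfying (1.3).
3. Let $\alpha_k$ be the largest $\alpha\in\{\bar\alpha q^i:i\ge0\}$ with $-\langle F(x_k+\alpha d_k),d_k\rangle\ge\sigma\alpha|d_k|^2$.
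4. Put $z_k=x_k+\alpha_kd_k$ and $v_k=F(z_k)$.
5. Put $x_{k+1}=x_k-\xi_kv_k$, where $\xi_k=\langle v_k,x_k-z_k\rangle/|v_k|^2$.
6. Increase $k$ by one and go to step 2.

If the algorithm stops, we continue the sequence as a constant, with $z_k=x_k$ and $\xi_k=1$. The *parameters* of the algorithm are $\bar\alpha,\sigma,q,\theta_1,\theta_2$.

## 3. Global Convergence Rate

The assumptions are those of [4]:

- **B1.** The system (1.1) has a solution $x^*$.
- **B2.** $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$.

The first lemma collects standard estimates, in the manner of [1].

**3.1. Lemma:** Under B1 and B2, the algorithm is well defined. There is $\kappa\ge1$, depending only on $L$ and the parameters, such that $|F_k|/\kappa\le|v_k|\le\kappa|F_k|$ and
$$\tfrac1\kappa\le\xi_k\le\kappa,\qquad|x_k-z_k|\le\kappa|v_k|,\qquad\langle v_k,x_k-z_k\rangle\ge\big(\tfrac{\xi_k}2+\tfrac1\kappa\big)|v_k|^2.\tag{3.1}$$
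For every $y\in\mathbb R^n$,
$$|x_{k+1}-y|^2\le|x_k-y|^2-2\xi_k\langle v_k,z_k-y\rangle-\tfrac2\kappa\xi_k|v_k|^2.\tag{3.2}$$

**Proof:** By (1.3),
$$-\langle F(x_k+\alpha d_k),d_k\rangle\ge(\theta_1/\theta_2^2-L\alpha)|d_k|^2.$$
Thus $\alpha_k\ge\underline\alpha:=\min\{\bar\alpha,\ q\theta_1/(\theta_2^2(L+\sigma))\}$. The line search gives $\langle v_k,x_k-z_k\rangle\ge\sigma|x_k-z_k|^2$, so
$$\sigma\underline\alpha\theta_1|F_k|\le\sigma|x_k-z_k|\le|v_k|\le(1+L\bar\alpha\theta_2)|F_k|.$$
Also $\sigma|x_k-z_k|^2/|v_k|^2\le\xi_k\le1/\sigma$. These bounds and the definition of $\xi_k$ give (3.1). Expanding the square gives (3.2). $\square$

For the rest of this section, fix $\gamma\in(\frac12,\frac34)$. Translating and replacing $F(x)$ by $F(Rx)/R$, with $R=|x_0-x^*|>0$, preserves (3.1). So we may assume $x^*=0$ and $|x_0|=1$.

Put $t_k=\sum_{i<k}\xi_i$. For $t\in[t_k,t_{k+1})$, define
$$v(t)=v_k,\quad z(t)=z_k,\quad x(t)=x_k-(t-t_k)v_k,\quad e(t)=x(t)-z(t).$$
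Then $\dot x=-v$ and $\langle v,z\rangle\ge0$. Lemma 3.1 gives $|x|\le1$, $|z|\le1+\kappa^2$, $|e|\le2\kappa|v|$ and
$$\int_0^\infty\langle v,z\rangle\le\frac12,\qquad\int_0^\infty|v|^2\le\frac\kappa2,\qquad\int_{t_k}^{t_{k+1}}\langle v,e\rangle\ge\frac1\kappa\int_{t_k}^{t_{k+1}}|v|^2.\tag{3.3}$$

Call an integer $K$ *slow* if $\sum_{k=K}^{2K-1}|F_k|^2>K^{1-2\gamma}$. We will attach to each large slow integer a plane in which the iterates oscillate, and then count mutually orthogonal planes.

In this section, the constants $C$ and the meaning of "large $K$" depend only on $n,\kappa,\gamma$. We put $\Gamma=\exp\sqrt{\ln K}$ and write $X\lesssim Y$ for $X\le\Gamma^CY$. Note that $\Gamma^C=K^{o(1)}$.

The next lemma says that $F$ is nearly skew along the trajectory. Its averaging argument is of the kind used in ergodic estimates [6].

**3.2. Lemma:** Let $H(t,s)=\langle v(t),z(s)\rangle+\langle v(s),z(t)\rangle$. For bounded intervals $I,I'\subset[0,\infty)$,
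$$\iint_{I\times I'}|H|\le C(|I|+|I'|).$$

**Proof:** Put $a=\langle v,z\rangle\ge0$. Monotonicity gives $H\le a(t)+a(s)$, and therefore $|H|\le2a(t)+2a(s)-H$. Integrate this inequality. Use (3.3), the bound on $z$, and the fact that the integral of $v=-\dot x$ over any interval has norm at most $2$. $\square$

For $h>0$, write $W_h(t)=(x(t)-x(t+h))/h$. We now compare the trajectory with its time shifts, a classical device for monotone evolution equations [11].

**3.3. Lemma:** For each large slow $K$ there are $T,\varepsilon,h$ with
$$K\lesssim T\lesssim K,\qquad\varepsilon\gtrsim K^{-\gamma},\qquad K^{1/2}\lesssim h\lesssim K^\gamma,$$
such that $U=W_h-W_{2h}$ satisfies
$$\int_{T/4}^{8T}|v|^2\lesssim T\varepsilon^2,\qquad\sup_{[T/2,6T]}(|W_h|+|U|)\lesssim\varepsilon,\qquad\int_{T/2}^{4T}|U|\gtrsim T\varepsilon.$$

**Proof:** *Choice of $T$ and $\varepsilon$.* Put $M(T)=\int_T^{2T}|v|^2$. Since $[t_K,t_{2K}]\subset[K/\kappa,2\kappa K]$, some $T_0$ in the latter interval has $M(T_0)\ge K^{1-2\gamma}/C$. Choose $i\in\mathbb Z$ maximizing $\Gamma^{-|i|}M(2^iT_0)$, and let $T=2^iT_0$. As $M$ is bounded, $\Gamma^{|i|}\le K$, so $2^{|i|}\le\Gamma$. Maximality gives $M(T)\ge M(T_0)$ and
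$$\tilde M:=\int_{T/4}^{8T}|v|^2\le5\Gamma^2M(T).$$
Define $\varepsilon^2=M(T)/T$ and $p=\sqrt T/\Gamma^2$.

*An upper bound for $W_p$.* Let $G_s(t)=\frac12|x(t+s)-x(t)|^2$. Monotonicity gives, almost everywhere,
$$\dot G_s(t)\le-\langle v(t+s)-v(t),\,e(t+s)-e(t)\rangle.\tag{3.4}$$
For $0\le s\le p$, Cauchy–Schwarz gives $\int_{T/4}^{7T}G_s\le p^2\tilde M/2$. Hence $G_p\le\tilde M$ at some point of $[T/4,T/2]$. Integrating (3.4) from that point yields $G_p\le C\tilde M$ on $[T/2,7T]$. Thus $|W_p|\lesssim\varepsilon$ on that interval.

*A lower bound for $W_p$.* Take a $(3/T)$-Lipschitz function $\psi$ with values in $[0,1]$, equal to $1$ on $[T,2T]$ and to $0$ outside $[2T/3,3T]$. Multiply (3.4) by $\psi(t)$, integrate by parts, and average over $s\in[0,p]$. In the two terms containing $e(t+s)$, replace $\psi(t)$ by $\psi(t+s)$, at a cost of at most $Cp\tilde M/T$. The result is
$$2\int\psi\langle v,e\rangle-\int\psi(t)\langle W_p(t)+W_p(t-p),e(t)\rangle\,dt\le\frac{Cp^2\tilde M}T\le\frac{CM(T)}{\Gamma^2}.$$
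By (3.3), $\int\psi\langle v,e\rangle\ge M(T)/\kappa-C\tilde M/T$. Cauchy–Schwarz now gives $\int_{T/2}^{4T}|W_p|^2\gtrsim T\varepsilon^2$. Together with the upper bound, this shows that
$$\mu:=\frac1T\int_{T/2}^{4T}|W_p|\gtrsim\varepsilon.$$

*Choice of $h$.* We have $|W_s|\le2/s$, so $\mu\le7/p$. Let $N\ge1$ be least with $2^Np\ge14/\mu$. Then $2^Np\lesssim1/\varepsilon$, $N\lesssim1$ and $T^{-1}\int_{T/2}^{4T}|W_{2^Np}|\le\mu/2$. By telescoping, some $h=2^jp$ with $0\le j<N$ satisfies
$$\frac1T\int_{T/2}^{4T}|W_h-W_{2h}|\ge\frac\mu{2N}.$$
Finally, $W_h$ and $W_{2h}$ are averages of translates of $W_p$ by at most $2h\le T$. This gives the supremum bound. $\square$

**3.4. Lemma:** To each large slow $K$, with $h$ as in Lemma 3.3, one can attach an orthogonal projector $\Pi$ of rank two such that, for large slow $K\le K'$,
$$\operatorname{tr}(\Pi\Pi')\lesssim\min\Big\{\frac h{h'},\frac{h'}h\Big\}+\frac{K^{\gamma-1}K'^{\gamma}}{h'}.\tag{3.5}$$
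Here the primed quantities and the symbol $\lesssim$ refer to $K'$. In particular, no large integer is slow when $n=1$.

**Proof:** Write $\|f\|=T^{-1}\int_{T/2}^{5T}|f|$, and use the corresponding product norm for functions of two variables. Define
$$Df(t)=\tfrac12\big(f(t)-2f(t+h)+f(t+2h)\big),$$
$$Af(t)=\frac1{2h}\int_0^h\big(f(t+s)-f(t+h+s)\big)\,ds.$$
Then $Dx=hU$, $Dv=-h\dot U$ and $Av=U$. Lemma 3.3 gives $\|Dv\|,\|De\|,\|Ae\|\lesssim\varepsilon$, and $|Ax|\lesssim h\varepsilon$ on $[T/2,5T]$. Both operators integrate translates against measures of total variation at most $2$. So Lemma 3.2 implies
$$\big\|\langle Pv(t),P'z(s)\rangle+\langle P'v(s),Pz(t)\rangle\big\|\lesssim1/K\tag{3.6}$$
for $P\in\{A,D\}$ and $P'\in\{A',D'\}$.

*The plane.* Let $Q=(T\varepsilon^2)^{-1}\int_{T/2}^{5T}UU^{\mathsf T}$, and let $\nu$ be a unit eigenvector for its largest eigenvalue. Write $U=f\nu+U^\perp$ with $U^\perp\perp\nu$. We claim that $\|U^\perp\|\gtrsim\varepsilon$.

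By Lemma 3.3, it suffices to treat the case $\mu:=T^{-1}\int_{T/2}^{4T}|f|\gtrsim\varepsilon$. For $0<b\le T$,
$$bf(t)=\langle Ax(t)-Ax(t+b),\nu\rangle-\int_0^b(f(t+s)-f(t))\,ds.$$
Hence $b\mu\le\Gamma^Ch\varepsilon+b^2\|\dot f\|$. The choice $b=2\Gamma^Ch\varepsilon/\mu\lesssim h$ gives $\|\dot f\|\gtrsim\varepsilon/h$.

Any real integrable functions $f,g$ satisfy
$$\|f(t)g(s)+f(s)g(t)\|\ge\tfrac23\|f\|\|g\|.\tag{3.7}$$
To see this, normalize $\|f\|=\|g\|=1$ and put $\beta=T^{-1}\int g\operatorname{sgn}f$. Testing against $\operatorname{sgn}f(t)\operatorname{sgn}f(s)$ gives the lower bound $2|\beta|$. Testing against $\operatorname{sgn}f(t)\operatorname{sgn}g(s)$ gives the lower bound $1-|\beta|$.

Apply (3.7) with $g=\dot f$, and (3.6) with $K'=K$ and $P=P'=D$. Since $Dz=hU-De$ and $\|\dot U\|\lesssim\varepsilon/h$, we get
$$h\varepsilon^2\lesssim h^2\|f\|\|\dot f\|\lesssim1/K+\varepsilon^2+h\varepsilon\|U^\perp\|.$$
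The first two terms on the right are negligible, because $Kh\varepsilon^2\gtrsim K^{3/2-2\gamma}$ and $h\gtrsim K^{1/2}$. This proves the claim.

By Cauchy–Schwarz, the trace of $Q$ on $\nu^\perp$ is $\gtrsim1$. Hence so is the second eigenvalue of $Q$. Let $\Pi$ project onto the span of two leading eigenvectors. Then $\Pi\preceq\Gamma^CQ$.

*Orthogonality.* Suppose $h\le h'$. Inequality (3.6) with $P=A$ and $P'=D'$ gives
$$h'\|\langle U(t),U'(s)\rangle\|\lesssim1/K+h\varepsilon\varepsilon'.$$
Using $|U|\lesssim\varepsilon$ and $|U'|\lesssim\varepsilon'$, we obtain
$$\operatorname{tr}(\Pi\Pi')\lesssim\operatorname{tr}(QQ')\lesssim\frac{\|\langle U(t),U'(s)\rangle\|}{\varepsilon\varepsilon'}\lesssim\frac h{h'}+\frac{K^{\gamma-1}K'^\gamma}{h'}.$$
If $h>h'$, take $P=D$ and $P'=A'$ instead, and use $1/h<1/h'$. $\square$

**3.5. Theorem:** Assume B1 and B2. Let $m=\max\{3,\lfloor n/2\rfloor\}$ and $\frac12<\gamma<\gamma_m$. There are $N_*$ and $\Lambda$, depending only on $n,\gamma,L$ and the parameters, such that every interval $[N,N^\Lambda]$ with $N\ge N_*$ contains an integer $K$ with
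$$\frac1K\sum_{k=K}^{2K-1}|F_k|^2\le\frac{|x_0-x^*|^2}{K^{2\gamma}}.$$
In particular, $\liminf_{k\to\infty}k^\gamma|F_k|=0$.

**Proof:** *Passage to a limit.* Suppose the first statement fails. Then for each $i$ there are a normalized run and $N_i\ge i$ such that all integers in $[N_i,N_i^i]$ are slow.

For rational $s\ge1$, take the $h$ and $\Pi$ attached to $\lceil N_i^s\rceil$. Along a diagonal subsequence, the limits
$$y(s)=\lim\frac{2\ln h}{\ln N_i}\in[s,2\gamma s],\qquad\Pi(s)=\lim\Pi$$
exist for all such $s$. By (3.5), for $s\le s'$,
$$y(s)\ne y(s')\ \text{ and }\ 2\gamma s'-y(s')<(2-2\gamma)s\quad\Longrightarrow\quad\Pi(s)\Pi(s')=0.\tag{3.8}$$

The space $\mathbb R^n$ contains at most $m$ mutually orthogonal planes. The inequality in (3.8) holds whenever $s'/s<(2-2\gamma)/(2\gamma-1)$, and this bound exceeds $1$. Therefore $y$ takes only finitely many values on each bounded interval.

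*The records of $y$.* Put $y_0=y(1)$ and, recursively, $s_{j+1}=\inf\{s:y(s)>y_j\}$. Let $y_{j+1}$ be the largest value that $y$ takes in every interval $[s_{j+1},s_{j+1}+\epsilon)$, $\epsilon>0$. Local finiteness and the bounds on $y$ give, for $j\ge1$,
$$y_j>y_{j-1},\qquad s_j<s_{j+1}\le y_j\le2\gamma s_j.$$
Put $r_j=s_{j+1}/s_j\in(1,2\gamma]$. Since $\gamma<\gamma_m$, (1.4) provides $\eta>0$ such that
$$e^\eta\rho^{m-1}(2\gamma-\rho)<2-2\gamma\qquad(1\le\rho\le2\gamma).$$

*Counting.* Consider the intervals
$$I_j=[\ln s_j-(m-1)\ln r_j-\eta,\ \ln s_j],\qquad2\le j\le J.$$
Their total length is $(m-1)\ln(s_{J+1}/s_2)+(J-1)\eta$. They all lie in an interval of length $\ln(s_{J+1}/s_2)+C$. For large $J$, some $m$ of them must therefore have a common point.

Let $i$ be the smallest of these $m$ indices. Each of them, $j$ say, has $\ln s_i\in I_j$, so
$$2\gamma s_j-y_j\le(2\gamma-r_j)s_j\le(2\gamma-r_j)r_j^{m-1}e^\eta s_i<(2-2\gamma)s_i.$$
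For each such $j$, choose a rational point close to $s_j$ where $y=y_j$. Add one rational point just below $s_i>1$; there $y\le y_{i-1}$. These $m+1$ points have distinct values of $y$, and every pair satisfies the inequality in (3.8). They give $m+1$ mutually orthogonal planes, a contradiction.

The last statement follows by applying the first with an exponent between $\gamma$ and $\gamma_m$. $\square$

## 4. Worst-Case Test Problem

We now construct a system that matches Theorem 3.5. It has $m$ planes and one further coordinate, which acts as a clock. Ever slower rotations use the planes in cyclic order. The clock switches each rotation off so that its plane can be used again. We identify each plane with $\mathbb C$.

**4.1. Lemma:** Let $\beta,\tau,B>0$, and let $g:\mathbb R\to[0,\infty)$ be nondecreasing and $(1/\beta)$-Lipschitz. There is a monotone $(1/\beta)$-Lipschitz map $\Phi$ on $\mathbb C\times\mathbb R$ such that $(p,s)=\Phi(u,w)$ satisfies
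$$u=(\beta+\mathrm i\tau)p+\lambda\nu,\quad s=g(w+B\lambda),\quad|p|\le Bs,\quad\lambda(Bs-|p|)=0\tag{4.1}$$
for some $\lambda\in[0,|u|]$ and some $\nu$ with $|\nu|\le1$ and $\langle\nu,p\rangle=|p|$.

**Proof:** For $\lambda\in[0,|u|]$, let $r(\lambda)\ge0$ solve $(\beta r+\lambda)^2+\tau^2r^2=|u|^2$. This function is continuous and vanishes at $\lambda=|u|$. Take the least $\lambda$ with $r(\lambda)\le Bg(w+B\lambda)$. Put $\nu=u/(\beta r+\lambda+\mathrm i\tau r)$ and $p=r\nu$, with $\nu=0$ if $u=0$, and put $s=g(w+B\lambda)$. Then (4.1) holds.

For two points we have
$$\langle u-u',p-p'\rangle\ge\beta|p-p'|^2+(\lambda-\lambda')(|p|-|p'|),$$
$$(w-w')(s-s')\ge\beta(s-s')^2-B(\lambda-\lambda')(s-s').$$
The two last terms add up to $\lambda(Bs'-|p'|)+\lambda'(Bs-|p|)\ge0$. This proves both monotonicity and the Lipschitz bound. $\square$

We will use the following consequences of (4.1):

- $p=\chi u$ with $\operatorname{Re}\chi\ge0$ and $|\chi|\le1/\tau$.
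- $\langle p,u\rangle\ge\lambda|p|$ and $s\le g(w)+|p|/B$.
- If $\lambda=0$, then $p=u/(\beta+\mathrm i\tau)$.
- If $\lambda>0$, then $|u|/\tau\ge|p|=Bs\ge Bg(w)$.

**4.2. Theorem:** Let $m\ge5$, $n\ge2m+1$ and $\gamma>\gamma_m$. Fix $L>0$ and the parameters. There are $x_0\in\mathbb R^n$ and a map $F$ satisfying B1 and B2 such that $k^\gamma|F_k|\to\infty$ for every choice of directions satisfying (1.3).

**Proof:** It suffices to take $n=2m+1$, since $F$ can be extended by zero in further coordinates. Let $\kappa$ be given by Lemma 3.1 and put $\rho=\rho_m$. By (1.4), $\rho<3/2$. For $m\ge5$ we have $2+m2^{1/m}<2m-2$, so $\rho^m>2$.

*Construction.* Fix $0<\eta<\min\{\frac16,\ \gamma_m-\frac12,\ \frac12(\gamma-\gamma_m)\}$, and define
$$\ell_j=\rho^{-j},\qquad\delta_j=\ell_j^2,\qquad T_j=e^{1/\ell_j},\qquad\omega_j=T_j^{-1/2-\eta},$$
$$b_j=T_j^{\gamma_m-1},\qquad a_j=b_{j-m},\qquad B_j=\frac{100\delta_j}{b_j},\qquad c_j=\sum_{i\ge0}b_{j+im}.$$
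From $\rho^m>2$ and $(2\gamma_m-\rho)\rho^{m-1}=2-2\gamma_m$ we obtain
$$\omega_{j+m}\le\omega_j^2,\qquad a_j=T_j^{1/2-\gamma_m/\rho},\qquad\omega_ja_j=T_{j-1}^{-\gamma_m-\eta\rho}.\tag{4.2}$$

Take a large integer $J$. Below, $c,C>0$ depend only on $\kappa,m,\eta$, and $o(\cdot)$ refers to $J\to\infty$, uniformly in the other indices. Powers of $1/\ell_j$ are negligible against positive powers of $T_j$, and $c_j\le2b_j$ for $j\ge J$.

Let $g(w)=\exp(-1/\min\{w,\ell_{J-1}\})$ for $w>0$, and $g(w)=0$ otherwise. For $w\ge\ell_j/2$, moving $w$ by $O(\delta_j)$ changes $g(w)$ by a bounded factor. For $j\ge J$, let $\Phi_j$ be the map of Lemma 4.1 with
$$\beta=1/\ell_j,\qquad\tau=1/\omega_j,\qquad B=B_j,\qquad g_j=\ell_j\max\{g-g(\ell_j),0\}\ \text{ in place of }g.$$

Write $x=(u,w)\in\mathbb C^m\times\mathbb R$, and let $u^j$ be the coordinate of $u$ with index $j$ modulo $m$. Define
$$F(x)=(0,g(w))+\sum_{j\ge J}\Phi_j(u^j-c_j,w),$$
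where the $j$th *piece* $\Phi_j=(p_j,s_j)$ acts in the coordinates $(u^j,w)$. The series converges locally uniformly. The map $F$ is monotone, and for large $J$ its Lipschitz constant is at most $\min\{L,1/(2\kappa)\}$. By (4.1),
$$\text{piece } j\text{ vanishes if }\ |u^j-c_j|\le5b_j\ \text{ and }\ w\le\ell_j-500\delta_j.\tag{4.3}$$
In particular $F(0)=0$.

Start from $w=\ell_{J-1}$ and $u^j=c_j+a_j$ for $J\le j<J+m$. Lemma 3.1 gives $|x_k|\le1$ and $|z_k|\le C$. The Lipschitz bound and (3.1) give $|v_k|\le2|F_k|$.

Let $w_k$ and $\hat w_k$ be the last coordinates of $x_k$ and $z_k$. The sequence $w_k$ is nonincreasing. Let $k_j$ be the first $k$ with $w_k\le\ell_j-501\delta_j$, and put $k_j=0$ for $j<J$. *Phase $j$* is the range $k_{j-1}\le k<k_j$.

Put $D_k^l=|u^l(x_k)-c_l|$. We prove by induction on $k$ that, for all $l\ge J$,
$$D^l_k\le2a_l\quad(k_{l-m}\le k\le k_l),\qquad D^l_{k_l}\le b_l/5.\tag{4.4}$$
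Since $c_{l-m}-c_l=a_l$, the second bound or the starting point gives
$$0.8a_l\le D^l_{k_{l-m}}\le1.2a_l.\tag{4.5}$$
Steps 1 and 2 apply to the iterations up to which (4.4) is known. Step 3 then gives (4.4) at the next iterate.

*Step 1: size of one iteration.* Let $k$ be in phase $j$. Each plane corresponds to one index $l\in[j,j+m)$, and $D^l_k\le2a_l$. Thus $|u^i(x_k)-c_i|\le4b_i$ for $J\le i<j$, and these pieces vanish at $x_k$. Also $g(w_k)\le1/T_{j-1}\le\omega_j$. Hence $|F_k|\le C\omega_j$ and $|z_k-x_k|\le C\omega_j$. By (4.3), the pieces $i<j$ vanish at $z_k$ too.

Put $V_k=g(\hat w_k)+\sum_i(|p_i|+s_i)$, with the pieces evaluated at $z_k$. We have shown that
$$|z_k-x_k|,\ |x_{k+1}-x_k|\le\kappa V_k\le C\omega_j.\tag{4.6}$$
This bound is $o(b_j)$, and it is $o(a_l)$ and $o(\delta_l)$ for $j\le l<j+m$. So the clock stays positive, no phase is skipped, and the algorithm does not stop. In phases up to $j$, the clock falls by at least $g(\hat w_k)/\kappa\ge c/T_j$ per iteration. These phases therefore contain at most $CT_j$ iterations.

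*Step 2: two cumulative estimates.* First,
$$\sum_{k<k_l}V_k\le CB_l.\tag{4.7}$$
Indeed, the terms $g$ and $s_i$ contribute at most $C$, because they make up the motion of the clock. The terms $|p_i|\le B_is_i$ with $i\le l$ then contribute at most $CB_l$. For $i>l$, the iterations $k<k_{i-m}$ contribute at most $C\omega_iT_{i-m}\le CT_{i-m}^{-2\eta}$, which is summable in $i$. The remaining terms have $l<i<l+m$ and $|p_i|\le3\omega_ia_i$. By (4.2), they contribute at most $CT_l^{1-\gamma_m-\eta}\le CB_l$.

Second, for $k$ in phase $j$ and every $N\ge0$,
$$(w_k-w_{k+N})^2\le Ca_j^2+CNg(w_k).\tag{4.8}$$
To prove this, let $y$ have coordinates $u^l=c_l$ for $j\le l<j+m$ and $w=w_k$. Then $|x_k-y|\le Ca_j$. At $y$, the pieces $i<j$ vanish, and $p_l=0$ for $j\le l<j+m$. Consequently
$$|F(y)|\le Cg(w_k)+C\omega_{j+m}\le Cg(w_k).$$
Monotonicity gives $\langle v_i,z_i-y\rangle\ge-C|F(y)|$ for all $i$. Summing (3.2) yields (4.8).

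*Step 3: proof of (4.4).* Fix $l$, and drop this index from $a,b,B,T,\omega,\ell,\delta,D$. For $k_{l-m}\le k<k_l$, put $U=u^l(x_k)-c_l$ and $\zeta=u^l(z_k)-c_l$. Let $p=\chi\zeta$, $s$ and $\lambda$ belong to piece $l$ at $z_k$. Then
$$D_{k+1}=|U-\xi_kp-\xi_k\vartheta|,\qquad|\vartheta|\le C\omega^2(|\zeta|+b),\tag{4.9}$$
where $\vartheta$ comes from the pieces $l+m,l+2m,\dots$. Since $|1-\xi_k\chi|\le1+\kappa^2\omega^2$,
$$D_{k+1}\le D_k+C\omega^2a+C\omega V_k.$$
By (4.7) and (4.2), the total increase is at most $C\omega^2Ta+C\omega B=o(a)$. With (4.5), this proves the first bound in (4.4).

For the second bound, let $k'$ be the first index with $w_{k'}\le\ell-\delta$, and let $k'\le k<k_l$. Then $\hat w_k\le\ell-\delta/2$. If $p\ne0$, then $s>0$, which forces $\lambda\ge\delta/(2B)=b/200$. As $V_k=o(b)$,
$$|U-\xi_kp|^2\le D_k^2-2\xi_k|p|(\lambda-2\kappa V_k)\le D_k^2-\xi_k|p|\lambda.\tag{4.10}$$

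By (4.8), the clock stays above $\ell-2\delta$ for $N=\lfloor c\delta^2T\rfloor$ iterations after $k'$, if $c$ is small. Suppose that $D_k>b/8$ at one of these iterations. Then $|\zeta|\ge0.9D_k>b/10$, and there are two cases.

- If $\lambda\le|\zeta|/2$, then (4.1) gives $|p|\ge\omega|\zeta|/4$. Hence $|p|\lambda/D_k\ge c\omega b\ge1/T$.
- If $\lambda>|\zeta|/2$, then $B\lambda>5\delta$, so $|p|=Bs\ge Bg_l(\ell+\delta)\ge cB\ell/T$. Again $|p|\lambda/D_k\ge1/T$.

In both cases, (4.9) and (4.10) give $D_{k+1}\le D_k-1/(4\kappa T)$. Since $a=o(\delta^2)$, this cannot happen $N$ times in a row. So $D_k\le b/8$ for some $k\in[k',k_l)$.

From then until $k_l$, (4.9) and (4.10) give $D_{k+1}\le D_k+C\omega^2(D_k+b)$. At most $CT$ iterations remain, and $\omega^2T=o(1)$. Thus $D_{k_l}\le b/5$, and the induction is complete.

*Step 4: the residual stays large.* Keep the notation of Step 3. For $k\ge k_{l-m}$ with $w_k>\ell+\delta$, define the nonincreasing sequence
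$$\Theta_k=\frac B\omega\,g_l(w_k-\delta/2)\ \ge\ \frac{cB\ell}\omega\,g(w_k).$$
If $k$ is in phase $j\le l$, then $g(w_k)\ge c/T_j$, so $\Theta_k\ge T_j^{1/2-\gamma_m}$. Therefore $V_k=o(\Theta_k)$ and $\min\{a,\Theta_k\}\ge T^{1/2-\gamma_m}$.

If $\lambda>0$, then $|\zeta|\ge\Theta_k$, and so $D_{k+1}\ge0.9\Theta_k$. If $\lambda=0$, then $\operatorname{Re}\chi\le\omega^2/\ell$ and $\omega|\zeta|\le2|p|\le2V_k$. In that case (4.9) gives
$$D_{k+1}\ge D_k-C\omega V_k/\ell-C\omega^2b.$$
By (4.7) and $\gamma_m\le3/4$, these losses add up to at most
$$C\omega B/\ell+C\omega^2Tb=o(T^{1/2-\gamma_m}).$$
With (4.5), we obtain $D_k\ge0.7\min\{a,\Theta_k\}$. Since $|p|\ge\omega\min\{|\zeta|/2,\Theta_k\}$ and $|\vartheta|\le C\omega^2$,
$$|v_k|\ge|p|-|\vartheta|\ge c\min\{\omega a,\ B\ell g(w_k)\}.\tag{4.11}$$

By Step 1, $w_k$ decreases to $0$. Given a large $k$, choose $l$ with $\ell_l+\delta_l<w_k\le\ell_{l-1}+\delta_{l-1}$. Then $k\ge k_{l-m}$, and $t:=1/g(w_k)$ lies in $[cT_{l-1},T_l]$. By (4.2) and (4.11),
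$$|v_k|\ge c\min\{t^{-\gamma_m-\eta\rho},\ \ell^3t^{-\gamma_m}\}.$$

Apply (4.8) from the first iterate whose clock is at most $w_k+\delta$. By (4.6), that clock value is at least $w_k+\delta/2$, so we get $k\ge c\delta^2t$. Finally, $1/\ell\le C\ln t$ and $\rho<2$. Hence $|F_k|\ge|v_k|/2\ge k^{-\gamma_m-2\eta}$ for all large $k$. Since $\gamma_m+2\eta<\gamma$, the theorem follows. $\square$

**4.3. Corollary:** Fix the parameters and a direction rule satisfying (1.3), such as (1.2). Let $E(n)$ be the supremum of those $\gamma$ for which $\liminf k^\gamma|F_k|=0$ for every $x_0$ and every $F$ on $\mathbb R^n$ satisfying B1 and B2. Then $E(n)>1/2$ for all $n$, and
$$E(2m+1)=\gamma_m\quad(m\ge5),\qquad\gamma_m\le E(2m)\le\gamma_{m-1}\quad(m\ge6).$$
As $n\to\infty$,
$$E(n)=\frac12+\frac{1+\ln(n/2)}n+O\Big(\frac{\ln^2n}{n^2}\Big).$$

**Proof:** The bounds follow from Theorems 3.5 and 4.2. The equation for $\rho_m$ gives $\rho_m^m\le m$, and then $\rho_m^m=m-O(\ln m)$. Thus $\rho_m=1+m^{-1}\ln m+O(m^{-2}\ln^2m)$. Substituting this in (1.4) gives the expansion. $\square$

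For example, $E(11)\approx0.729$, $E(21)\approx0.665$ and $E(101)\approx0.550$. Theorem 3.5 also gives $E(n)\ge3/4$ for $n\le7$.

## 5. Conclusions

For solvable Lipschitz monotone systems, the conclusion $\liminf|F_k|=0$ of [4] improves to $\liminf k^\gamma|F_k|=0$ for some $\gamma>1/2$ in every finite dimension. The algorithm and the assumptions are unchanged. The threshold for $\gamma$ is exactly $\gamma_m$ when $n=2m+1\ge11$, and it is the same for all direction rules satisfying (1.3).

These results concern the lower limit and do not give the improved rate at every iteration. We have not determined the exact threshold for even $n$ or for $n\le9$, nor the behaviour at the endpoint $\gamma=\gamma_m$.
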